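\documentclass[pra,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ER}{E_{R}}
\newcommand{\ERi}{E_{R}^{\infty}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\id}{\mathbb{I}}

\begin{document}

\title{An exact trade-off for the regularized relative entropy of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum discord obeys an exact trade-off with classical correlation in
tripartite pure states. We prove that the regularized relative entropy of
entanglement obeys one too. For every finite-dimensional tripartite pure state,
its value on any two parties, plus the entropy of the third, equals its
tripartite value. Relations of this form were derived in 1999 and 2000 for
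states that can be made reversibly from GHZ states and EPR pairs; we show that no
such assumption is needed. The result follows from a single-copy bound, valid for
any number of parties, whose logarithmic error is independent of the dimensions
and optimal up to an additive constant. We deduce necessary and sufficient
conditions for the relative entropy of entanglement, with and without
regularization, to equal the coherent information. We also write the conditional
mutual information exactly as a sum of two entanglement increments. This doubles
the Li-Winter lower bound on squashed entanglement and makes its constant optimal.
\end{abstract}

\maketitle

\section{Introduction}

The correlations of a bipartite state are tied to those between its parts and
the environment. The best known exact statement of this kind is the
Koashi-Winter relation~\cite{KW}. From it, Xi, Lu, Wang and Li~\cite{Xi} obtained
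the trade-off
\begin{equation}
D(A|B)+J(E|B)=S(B)\label{eq:Xi}
\end{equation}
between quantum discord~\cite{OZ} and classical correlation~\cite{HV} in a pure
state of $ABE$. They used it to find all states whose discord reaches the upper
bound $S(B)$. Equation~(\ref{eq:Xi}) says that the entropy of $B$ is shared out,
with nothing left over, between quantum correlation with $A$ and classical
correlation with $E$. Both terms, however, depend on which party is measured, and
the first can be positive without any entanglement. This leads us to ask whether
the same law holds when the quantum part of the mutual information is taken to be
entanglement itself.

For the regularized relative entropy of entanglement $\ERi$, this turns out to be
an old question in another form. Linden, Popescu, Schumacher and
Westmoreland~\cite{LPSW} studied the pure states that can be made reversibly from
GHZ states and EPR pairs by local operations and classical communication (LOCC).
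For those states their conservation laws give
\begin{equation}
\ERi(A:B)+S(E)=\ERi(A:E)+S(B)=\ERi(B:E)+S(A).\label{eq:LPSW}
\end{equation}
These relations were then examined as a test of
reversibility~\cite{WZ,GPV}, and Galv\~ao, Plenio and Virmani~\cite{GPV} found
that the unregularized conditions fail already for three qubits. Plenio and
Vedral~\cite{PV} proved that each of the three sums is a lower bound on the
tripartite quantity $\ERi(A:B:E)$, and obtained equality under the same
assumption of reversibility; see also Ref.~\cite{IP}. That assumption is false
for general states~\cite{AVC}. The relative entropy of entanglement has since
been evaluated for symmetric families~\cite{ZCH} and, up to an additive constant,
for Haar-random states~\cite{MY}. To our knowledge, the literature does not
settle Eq.~(\ref{eq:LPSW}) for general states.

In this paper we prove that Eq.~(\ref{eq:LPSW}) holds for every
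finite-dimensional pure state, and that the regularized Plenio-Vedral bound is
always an equality. Thus the trade-off (\ref{eq:Xi}) remains true with $\ERi$ in
place of $D$ and $I-\ERi$ in place of $J$. On a single copy we determine the
largest possible gap in the Plenio-Vedral bound up to an additive constant.

The identity supplies exact remainders for two standard inequalities. The excess
of $\ERi$ over the coherent information~\cite{PVP} is the entanglement with the
environment, and this tells us when that bound is saturated. The conditional
mutual information is the sum of two increments of $\ERi$. Brand\~ao, Christandl
and Yard~\cite{BCY} had shown that it is at least one of them. Keeping both
removes the factor $1/2$ from the lower bound of Li and Winter~\cite{LW} on
squashed entanglement.

Section~\ref{sec:review} collects the definitions and known facts that we use.
Section~\ref{sec:main} contains the trade-off, its single-copy form and its
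consequences, ending with an application to two qubits. We conclude in
Sec.~\ref{sec:conclusion}.

\section{Review of quantum discord and relative entropy of entanglement}
\label{sec:review}

All Hilbert spaces are finite-dimensional, and $\log$ has base two. We write
$S(X)$ for the von Neumann entropy of $\rho^{X}$, $H(w)$ for the Shannon entropy
of a distribution $w$, and $I(A:B)=S(A)+S(B)-S(AB)$. Identity operators on other
subsystems are usually omitted. Inverses and logarithms of positive semidefinite
operators are taken on their supports.

The classical correlation $J(A|B)$ is the largest average decrease of $S(A)$
under a POVM on $B$~\cite{HV}. The discord is $D(A|B)=I(A:B)-J(A|B)$. If $E$
purifies $\rho^{AB}$, the Koashi-Winter relation $E_{F}(A:E)+J(A|B)=S(A)$, where
$E_{F}$ is the entanglement of formation, can be written as
\begin{equation}
D(A|B)=S(B)-S(AB)+E_{F}(A:E).\label{eq:KW}
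\end{equation}

A positive semidefinite operator on $A_{1}\cdots A_{m}$ is called separable if it
is a nonnegative combination of projectors onto vectors that are products over
all $m$ parties. The relative entropy of entanglement~\cite{VP} and its
regularization are
\begin{equation}
\ER(A_{1}:\cdots:A_{m})_{\rho}=\min_{\sigma}S(\rho\|\sigma),\qquad
\ERi(A_{1}:\cdots:A_{m})_{\rho}
=\lim_{n\to\infty}\frac{1}{n}\ER(A_{1}^{n}:\cdots:A_{m}^{n})_{\rho^{\otimes n}}.
\end{equation}
Here $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, and $\sigma$ runs over the
separable states whose support contains that of $\rho$. The limit exists by
subadditivity. For two parties we also write $\ER(\rho^{AB})$ and
$\ERi(\rho^{AB})$. Neither quantity increases when a party discards a subsystem.
One has~\cite{VP,PVP}
\begin{equation}
S(B)-S(AB)\le\ERi(A:B)\le\ER(A:B)\le E_{F}(A:B)\le S(B).\label{eq:chain}
\end{equation}
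Moreover, $\ERi(A:B)=0$ if and only if $\rho^{AB}$ is separable~\cite{Piani}.

Henderson and Vedral~\cite{HV} also considered $I-\ER$ as a measure of classical
correlation. We use its regularized form,
\begin{equation}
C_{R}(A:B):=I(A:B)-\ERi(A:B).
\end{equation}
It is symmetric in the two parties. It is nonnegative because
$\rho^{A}\otimes\rho^{B}$ is separable.

Finally, for $Z\ge0$ and a unit vector $\ket{\psi}$ in the support of $Z$,
\begin{equation}
-\bra{\psi}\ln Z\ket{\psi}
=\int_{0}^{\infty}\Big(\bra{\psi}(Z+t)^{-1}\ket{\psi}-\frac{1}{1+t}\Big)dt.
\label{eq:integral}
\end{equation}
Inversion reverses the operator order, so for such vectors
\begin{equation}
Z\le Y\quad\Longrightarrow\quad
-\bra{\psi}\log Y\ket{\psi}\le-\bra{\psi}\log Z\ket{\psi}.\label{eq:monotone}
\end{equation}

\section{The trade-off and its consequences}
\label{sec:main}

\subsection{A trade-off between entanglement and classical correlation}

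Our main result compares the entanglement of a pure state with the entanglement
left when one party is discarded.

\begin{theorem}\label{thm:main}
Let $\ket{\psi}$ be a pure state of $A_{1}\cdots A_{m}E$, with $m\ge2$, and put
$L=\ER(A_{1}:\cdots:A_{m})+S(E)$. Then
\begin{equation}
L\le\ER(A_{1}:\cdots:A_{m}:E)\le L+\log(L+1)+\log(2e),\label{eq:oneshot}
\end{equation}
and
\begin{equation}
\ERi(A_{1}:\cdots:A_{m}:E)=\ERi(A_{1}:\cdots:A_{m})+S(E).\label{eq:multi}
\end{equation}
In particular, every pure state of $ABE$ satisfies
\begin{equation}
\ERi(A:B)+S(E)=\ERi(A:E)+S(B)=\ERi(B:E)+S(A)=\ERi(A:B:E).\label{eq:main}
\end{equation}
\end{theorem}

The first inequality in Eq.~(\ref{eq:oneshot}) is the Plenio-Vedral
bound~\cite{PV}. For the second we must turn a separable state of $m$ parties
into a separable state of $m+1$ parties. The following lemma does this. Its
convexity step is the one that bounds the robustness of a pure state by a
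decomposition into product vectors~\cite{Regula}. What we add is that the
decomposition can be read off from a separable state of all parties but one. For
the geometric measure, a reduction to one party fewer was given in
Ref.~\cite{Jung}.

\begin{lemma}\label{lem:lift}
Let $\sigma$ be a separable state of $A_{1}\cdots A_{m}$, and let $\ket{\phi}$ be
a vector in $(\operatorname{supp}\sigma)\otimes\mathcal{H}_{E}$. There is a
separable operator $\Omega$ on the $m+1$ parties $A_{1},\dots,A_{m},E$ such that
\begin{equation}
\proj{\phi}\le\Omega,\qquad\Tr\Omega=\bra{\phi}\sigma^{-1}\ket{\phi}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\sum_{i}p_{i}\proj{u_{i}}$, with probabilities $p_{i}$ and unit
product vectors $\ket{u_{i}}$. Define
\begin{equation}
\ket{e_{i}}=\big(\bra{u_{i}}\sigma^{-1}\otimes\id^{E}\big)\ket{\phi}\in\mathcal{H}_{E},
\qquad\Omega=\sum_{i}p_{i}\proj{u_{i}}\otimes\proj{e_{i}}.
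\end{equation}
Then $\Omega$ is separable, and
$\Tr\Omega=\bra{\phi}\sigma^{-1}\sigma\sigma^{-1}\ket{\phi}
=\bra{\phi}\sigma^{-1}\ket{\phi}$. Also
\begin{equation}
\sum_{i}p_{i}\ket{u_{i}}\otimes\ket{e_{i}}=\sigma\sigma^{-1}\ket{\phi}=\ket{\phi}.
\end{equation}
For every vector $\ket{y}$, convexity of $z\mapsto|z|^{2}$ therefore gives
$|\langle y|\phi\rangle|^{2}\le\sum_{i}p_{i}|\langle y|u_{i}\otimes e_{i}\rangle|^{2}
=\bra{y}\Omega\ket{y}$.
\end{proof}

Applied to $\ket{\psi}$ itself, the lemma would give
$\log\bra{\psi}\sigma^{-1}\ket{\psi}$, whereas we need
$\bra{\psi}\log\sigma^{-1}\ket{\psi}$. We therefore apply it separately to narrow
bands of the spectrum of $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X=A_{1}\cdots A_{m}$. Since $S(E)=S(X)$, the number $L$ is the minimum of
$-\bra{\psi}\log\sigma\ket{\psi}$ over the separable states $\sigma$ of $X$ whose
support contains that of $\rho^{X}$.

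We first recall the lower bound. Let $\tau$ be a separable state of all $m+1$
parties with $\ket{\psi}$ in its support. Its marginal $\tau^{X}$ is separable,
and $\tau\le\tau^{X}\otimes\id^{E}$. By Eq.~(\ref{eq:monotone}),
$-\bra{\psi}\log\tau\ket{\psi}\ge-\bra{\psi}\log\tau^{X}\ket{\psi}\ge L$.

For the upper bound, let $\sigma$ attain $L$. For $j=0,1,2,\dots$, let $\Pi_{j}$
be its spectral projector for the interval $(2^{-j-1},2^{-j}]$, and set
\begin{equation}
\ket{\psi_{j}}=\Pi_{j}\ket{\psi},\qquad w_{j}=\langle\psi_{j}|\psi_{j}\rangle.
\end{equation}
These vectors are orthogonal and sum to $\ket{\psi}$. They satisfy
\begin{equation}
\sum_{j}jw_{j}\le L,\qquad\bra{\psi_{j}}\sigma^{-1}\ket{\psi_{j}}\le2^{j+1}w_{j}.
\end{equation}
Lemma~\ref{lem:lift} gives separable operators $\Omega_{j}\ge\proj{\psi_{j}}$
with $\Tr\Omega_{j}\le2^{j+1}w_{j}$. The separable operator
$\sum_{j}2^{-j-1}\Omega_{j}$ has trace at most one. Normalizing it, we obtain a
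separable state $\tau$ with
\begin{equation}
\tau\ge Z:=\sum_{j}2^{-j-1}\proj{\psi_{j}}.
\end{equation}
Each nonzero $\ket{\psi_{j}}$ is an eigenvector of $Z$ with eigenvalue
$2^{-j-1}w_{j}$. Equation~(\ref{eq:monotone}) now gives
\begin{equation}
\ER(A_{1}:\cdots:A_{m}:E)\le-\bra{\psi}\log Z\ket{\psi}
=\sum_{j}(j+1)w_{j}+H(w)\le L+1+H(w).
\end{equation}
If $L=0$, then $H(w)=0$. Otherwise, comparison with the geometric distribution
$g_{j}=L^{j}/(L+1)^{j+1}$ gives
\begin{equation}
H(w)\le-\sum_{j}w_{j}\log g_{j}\le\log(L+1)+L\log(1+1/L)\le\log(L+1)+\log e.
\end{equation}
This proves Eq.~(\ref{eq:oneshot}).

For $\ket{\psi}^{\otimes n}$ the corresponding number $L_{n}$ is at most $nL$, by
subadditivity. The error in Eq.~(\ref{eq:oneshot}) is then $O(\log n)$. Dividing
by $n$ and taking the limit gives Eq.~(\ref{eq:multi}). Finally, any of three
parties may play the role of the discarded one, which gives Eq.~(\ref{eq:main}).
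\end{proof}

For a pure state, $I(E:B)=S(E)+S(B)-S(A)$. Substituting this into
Eq.~(\ref{eq:main}) gives the counterpart of Eq.~(\ref{eq:Xi}),
\begin{equation}
\ERi(A:B)+C_{R}(E:B)=S(B).\label{eq:tradeoff}
\end{equation}
So the distance of $\ERi(A:B)$ from its upper bound $S(B)$ is exactly the
classical correlation $C_{R}$ between $B$ and the environment. For a mixed state
$\rho^{ABC}$, purified by $F$, we have
$C_{R}(C:B)=S(B)-\ERi(AF:B)$. Discarding $F$ gives
\begin{equation}
\ERi(A:B)+C_{R}(C:B)\le S(B).
\end{equation}

\subsection{The single-copy bound is optimal}

The logarithm in Eq.~(\ref{eq:oneshot}) came from the entropy of the spectral
bands. It cannot be removed, and its coefficient cannot be lowered.

\begin{theorem}\label{thm:sharp}
There are pure states of $ABE$, with $\rho^{AB}$ separable and
$L=\ER(A:B)+S(E)$ arbitrarily large, such that
\begin{equation}
\ER(A:B:E)\ge L+\log L-9.
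\end{equation}
\end{theorem}

\begin{proof}
We construct a separable state with many well-separated eigenvalues, most of
whose eigenspaces are far from all product vectors.

Fix an integer $M\ge2$ and put $k=6M$. Let $\mathcal{S}_{j}$ be the symmetric
subspace of $(\mathbb{C}^{k})^{\otimes j}$, of dimension
$d_{j}=\binom{j+k-1}{j}$. Take
$\mathcal{H}_{A}=\mathcal{H}_{B}=\bigoplus_{l=0}^{M-1}\mathcal{S}_{l}$. For
$0\le j\le2M-2$, let $r_{j}$ be the number of pairs
$(l,l')\in\{0,\dots,M-1\}^{2}$ with $l+l'=j$, and put $w_{j}=r_{j}/M^{2}$. Each
such pair gives an inclusion
$\iota_{l,l'}:\mathcal{S}_{j}\to\mathcal{S}_{l}\otimes\mathcal{S}_{l'}
\subset\mathcal{H}_{A}\otimes\mathcal{H}_{B}$. The maps
\begin{equation}
V_{j}=\frac{1}{\sqrt{r_{j}}}\sum_{l+l'=j}\iota_{l,l'}
\end{equation}
are isometries with mutually orthogonal ranges.

For a unit vector $\ket{x}\in\mathbb{C}^{k}$, let
$\ket{a_{x}}=M^{-1/2}\bigoplus_{l}\ket{x}^{\otimes l}$. Then
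$\ket{a_{x}}\otimes\ket{a_{x}}=\sum_{j}\sqrt{w_{j}}\,V_{j}\ket{x}^{\otimes j}$.
We average the projector onto this vector over the unit sphere. Terms with
different $j$ cancel under a change of the phase of $\ket{x}$, and we obtain the
separable state
\begin{equation}
\rho^{AB}=\sum_{j}\frac{w_{j}}{d_{j}}V_{j}V_{j}^{\dagger}.
\end{equation}
Hence $L=S(AB)=H(w)+\sum_{j}w_{j}\log d_{j}$. We have $w_{j}\le1/M$, there are
fewer than $2M$ values of $j$, and the rank of $\rho^{AB}$ is
$\binom{8M-2}{2M-2}\le2^{8M}$. Therefore
\begin{equation}
\log M\le H(w)\le\log(2M),\qquad\log M\le L\le8M.\label{eq:sizes}
\end{equation}

Purify $\rho^{AB}$ with $\mathcal{H}_{E}=\bigoplus_{j}\mathcal{S}_{j}$ as
\begin{equation}
\ket{\psi}=\sum_{j}\sqrt{w_{j}}\ket{\phi_{j}},\qquad
\ket{\phi_{j}}=\frac{1}{\sqrt{d_{j}}}\sum_{\alpha}V_{j}\ket{j,\alpha}\otimes\ket{j,\alpha},
\end{equation}
where $\{\ket{j,\alpha}\}_{\alpha}$ is an orthonormal basis of $\mathcal{S}_{j}$.
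Let $a,b,c$ be unit vectors of $A,B,E$, with components $a_{l},b_{l},c_{j}$ in
the direct sums. The Cauchy-Schwarz inequality gives
\begin{equation}
|\langle\phi_{j}|a\otimes b\otimes c\rangle|^{2}
\le\frac{\|c_{j}\|^{2}}{d_{j}}\big\|V_{j}^{\dagger}(a\otimes b)\big\|^{2}
\le\frac{\|c_{j}\|^{2}}{r_{j}d_{j}}\Big(\sum_{l+l'=j}\|a_{l}\|\,\|b_{l'}\|\Big)^{2}
\le\frac{\|c_{j}\|^{2}}{r_{j}d_{j}}.
\end{equation}
Let $\tau$ be any separable state of $A,B,E$ with $\ket{\psi}$ in its support.
Write $\tau_{ij}=\bra{\phi_{i}}\tau\ket{\phi_{j}}$ and
$y_{j}=\sqrt{r_{j}d_{j}\tau_{jj}}$. The last inequality shows that
$\sum_{j}y_{j}^{2}\le1$.

Now set
\begin{equation}
\lambda_{j}=\frac{w_{j}}{r_{j}d_{j}}=\frac{1}{M^{2}d_{j}},\qquad
\ket{\chi_{t}}=\sum_{j:\,\lambda_{j}\le t}\sqrt{w_{j}}\ket{\phi_{j}}.
\end{equation}
By the choice of $k$, $\lambda_{j+1}/\lambda_{j}=(j+1)/(j+k)\le1/4$ for
$j\le2M-3$. For $Y>0$ and any vector $\ket{u}$ we have
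$\bra{\psi}Y^{-1}\ket{\psi}\ge2\operatorname{Re}\langle u|\psi\rangle-\bra{u}Y\ket{u}$.
With $Y=\tau+t$ and $\ket{u}=\ket{\chi_{t}}/t$, this reads
\begin{equation}
\bra{\psi}(\tau+t)^{-1}\ket{\psi}
\ge\frac{1}{t}\sum_{j:\,\lambda_{j}\le t}w_{j}
-\frac{\bra{\chi_{t}}\tau\ket{\chi_{t}}}{t^{2}}.
\end{equation}
Inserting it into Eq.~(\ref{eq:integral}) gives
\begin{equation}
-\bra{\psi}\ln\tau\ket{\psi}\ge-\sum_{j}w_{j}\ln\lambda_{j}
-\sum_{i,j}\frac{\sqrt{w_{i}w_{j}}\,\tau_{ij}}{\max\{\lambda_{i},\lambda_{j}\}}.
\end{equation}
Since $|\tau_{ij}|\le\sqrt{\tau_{ii}\tau_{jj}}$, the double sum is at most
\begin{equation}
\sum_{i,j}y_{i}y_{j}\frac{\sqrt{\lambda_{i}\lambda_{j}}}{\max\{\lambda_{i},\lambda_{j}\}}
\le\sum_{i,j}y_{i}y_{j}2^{-|i-j|}\le3\sum_{j}y_{j}^{2}\le3.
\end{equation}
Also $-\sum_{j}w_{j}\log\lambda_{j}=L+2\log M-H(w)$. Using Eq.~(\ref{eq:sizes}),
we conclude that
\begin{equation}
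\ER(A:B:E)\ge L+\log M-1-3\log e\ge L+\log L-4-3\log e.
\end{equation}
Here $4+3\log e<9$, and $L\to\infty$ as $M\to\infty$.
\end{proof}

\subsection{Saturating the bounds of the relative entropy of entanglement}

Let $E$ purify $\rho^{AB}$. The upper end of Eq.~(\ref{eq:chain}) is covered by
Ref.~\cite{Xi}, where $E_{F}(A:B)=S(B)$ and $D(A|B)=S(B)$ are both shown to be
equivalent to $S(A)-S(AB)=S(B)$. Since $\ERi(A:B)$ lies between $S(A)-S(AB)$ and
$E_{F}(A:B)$, it reaches $S(B)$ on the same states.

For the lower end, we rewrite Eq.~(\ref{eq:main}) as
\begin{equation}
\ERi(A:B)=S(B)-S(AB)+\ERi(A:E).\label{eq:duality}
\end{equation}
The coherent information is thus the entanglement of $A$ with $B$ minus the
entanglement of $A$ with the environment.

\begin{theorem}\label{thm:saturation}
Let $\ket{\psi}$ be a pure state of $ABE$.
\begin{enumerate}
\item $\ERi(A:B)=S(B)-S(AB)$ if and only if $\rho^{AE}$ is separable. This is
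also equivalent to $D(A|B)=S(B)-S(AB)$.
\item $\ER(A:B)=S(B)-S(AB)$ if and only if, for every nonzero eigenvalue of
$\rho^{AE}$, the projector onto its eigenspace is separable.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Eqs.~(\ref{eq:duality}) and (\ref{eq:KW}),
because $\ERi$ and $E_{F}$ both vanish exactly on separable states.

For the second, write $\rho^{AE}=\sum_{j}q_{j}Q_{j}$, where the $q_{j}>0$ are
distinct and the eigenprojector $Q_{j}$ has rank $d_{j}$. Put
$\ket{\psi_{j}}=Q_{j}\ket{\psi}$. The Schmidt decomposition between $B$ and $AE$
gives
\begin{equation}
\langle\psi_{j}|\psi_{j}\rangle=q_{j}d_{j},\qquad
\rho^{B}\ket{\psi_{j}}=q_{j}\ket{\psi_{j}},\qquad
\Tr_{B}\proj{\psi_{j}}=q_{j}Q_{j}.\label{eq:schmidt}
\end{equation}

Suppose that every $Q_{j}$ is separable. Apply Lemma~\ref{lem:lift} to the state
$Q_{j}/d_{j}$ and the vector $\ket{\psi_{j}}$, with $B$ as the additional party.
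We obtain separable operators $\Omega_{j}\ge\proj{\psi_{j}}$ of trace
$q_{j}d_{j}^{2}$. Then $\tau=\sum_{j}\Omega_{j}/d_{j}$ is a separable state. It
dominates $\sum_{j}\proj{\psi_{j}}/d_{j}$, which has eigenvalue $q_{j}$ on
$\ket{\psi_{j}}$. By Eqs.~(\ref{eq:oneshot}) and (\ref{eq:monotone}),
\begin{equation}
\ER(A:B)+S(AB)\le\ER(A:B:E)\le-\sum_{j}q_{j}d_{j}\log q_{j}=S(B).
\end{equation}
The reverse inequality is in Eq.~(\ref{eq:chain}).

Conversely, suppose that $\ER(A:B)=S(B)-S(AB)$. Let
$\sigma=\sum_{i}p_{i}\proj{a_{i}}\otimes\proj{b_{i}}$ be a closest separable
state, with $p_{i}>0$ and unit vectors $\ket{a_{i}},\ket{b_{i}}$. Put
$Y=\id^{A}\otimes\sigma^{B}$, so that
\begin{equation}
Y-\sigma=\sum_{i}p_{i}\big(\id^{A}-\proj{a_{i}}\big)\otimes\proj{b_{i}}\ge0.
\label{eq:reduction}
\end{equation}
By Eq.~(\ref{eq:monotone}),
\begin{equation}
S(B)=-\bra{\psi}\log\sigma\ket{\psi}\ge-\bra{\psi}\log Y\ket{\psi}
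=S(B)+S(\rho^{B}\|\sigma^{B}).
\end{equation}
Hence $\sigma^{B}=\rho^{B}$, and the inequality is an equality. By
Eq.~(\ref{eq:integral}), the expectation of the positive semidefinite operator
$(\sigma+t)^{-1}-(Y+t)^{-1}$ in $\ket{\psi}$ integrates to zero. It is continuous
in $t$, so this operator annihilates $\ket{\psi}$ for every $t>0$. Multiplying by
$\sigma+t$ and using Eq.~(\ref{eq:schmidt}), we find
\begin{equation}
0=(Y-\sigma)(Y+t)^{-1}\ket{\psi}=\sum_{j}\frac{(Y-\sigma)\ket{\psi_{j}}}{q_{j}+t}.
\end{equation}
The functions $1/(q_{j}+t)$ are linearly independent, so
$(Y-\sigma)\ket{\psi_{j}}=0$ for each $j$. Every term of
Eq.~(\ref{eq:reduction}) is positive semidefinite and must therefore annihilate
$\ket{\psi_{j}}$. This means that the vector $\langle b_{i}|\psi_{j}\rangle$ of
$AE$ has the form $\ket{a_{i}}\otimes\ket{e_{ij}}$. Consequently
\begin{equation}
q_{j}^{2}Q_{j}=\Tr_{B}\big(\sigma^{B}\proj{\psi_{j}}\big)
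=\sum_{i}p_{i}\proj{a_{i}}\otimes\proj{e_{ij}},
\end{equation}
and $Q_{j}$ is separable.
\end{proof}

The sufficiency in the first statement can also be obtained from earlier work.
The regularized discord equals the regularized one-way deficit~\cite{Devetak},
which is at least $\ERi$~\cite{Deficit}, so $\ERi(A:B)\le D(A|B)$. We can now
give the exact difference. Subtracting Eq.~(\ref{eq:duality}) from
Eq.~(\ref{eq:KW}),
\begin{equation}
D(A|B)-\ERi(A:B)=E_{F}(A:E)-\ERi(A:E).
\end{equation}
On many copies, $D$ becomes the regularized discord $D^{\infty}$ and $E_{F}$
becomes the entanglement cost $E_{C}$~\cite{HHT}:
\begin{equation}
D^{\infty}(A|B)-\ERi(A:B)=E_{C}(A:E)-\ERi(A:E).
\end{equation}
The discord that goes beyond entanglement in one pair is thus the excess cost of
preparing the complementary pair.

Equation~(\ref{eq:duality}) also bounds distillation rates. The two-way
distillable entanglement and the distillable key are at least
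$S(B)-S(AB)$~\cite{DW} and at most $\ERi(A:B)$~\cite{HHHO}. They can therefore
exceed the coherent information by at most $\ER(A:E)$, in any dimensions.

\subsection{Conditional mutual information and squashed entanglement}

The conditional mutual information is $I(A:B|E)=S(AE)+S(BE)-S(ABE)-S(E)$. The
squashed entanglement $E_{sq}(A:B)$ is the infimum of $\frac{1}{2}I(A:B|E)$ over
all extensions $\rho^{ABE}$ of $\rho^{AB}$~\cite{CW}. Following
Piani~\cite{Piani}, define
\begin{equation}
E_{\to}(\rho^{AB})=\inf_{\sigma}\sup_{\mathcal{M}}
S\big(\mathcal{M}(\rho^{AB})\|\mathcal{M}(\sigma)\big).
\end{equation}
Here $\sigma$ is a separable state, and $\mathcal{M}$ is a measurement carried
out by local operations and classical communication from $A$ to $B$. Let
$E_{\to}^{\infty}$ be the regularization; it satisfies
$E_{\to}^{\infty}\ge E_{\to}$~\cite{Piani,LW}. Li and Winter proved
that every state $\rho^{ABE}$ obeys~\cite[Theorem 1]{LW}
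\begin{equation}
\ERi(AE:B)-\ERi(E:B)\ge E_{\to}^{\infty}(\rho^{AB}).\label{eq:LW}
\end{equation}
The left side is at most $I(A:B|E)$~\cite[Lemma 1]{BCY}, and from this they
obtained $E_{sq}\ge\frac{1}{2}E_{\to}^{\infty}$. Theorem~\ref{thm:main} shows
exactly what is lost in that step.

\begin{theorem}\label{thm:cmi}
Let $\rho^{ABE}$ be any state, and let $F$ purify it. Then
\begin{equation}
I(A:B|E)=\big[\ERi(AE:B)-\ERi(E:B)\big]+\big[\ERi(AF:B)-\ERi(F:B)\big].
\label{eq:cmi}
\end{equation}
Consequently,
\begin{equation}
E_{sq}(A:B)=\inf\big[\ERi(AE:B)-\ERi(E:B)\big],\label{eq:sqformula}
\end{equation}
where the infimum is over the pure extensions $\ket{\psi}^{ABEF}$ of $\rho^{AB}$
that are invariant under exchanging $E$ and $F$. Moreover,
\begin{equation}
E_{sq}(A:B)\ge E_{\to}^{\infty}(\rho^{AB}),\label{eq:sq}
\end{equation}
with equality whenever $\rho^{AB}$ is pure.
\end{theorem}

\begin{proof}
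Apply Eq.~(\ref{eq:main}) to the three parties $B,AE,F$, and then to $B,AF,E$:
\begin{align}
\ERi(AE:B)-\ERi(F:B)&=S(AE)-S(F),\\
\ERi(AF:B)-\ERi(E:B)&=S(AF)-S(E).
\end{align}
Since $S(F)=S(ABE)$ and $S(AF)=S(BE)$, the sum of these equations is
Eq.~(\ref{eq:cmi}).

If $\ket{\psi}^{ABEF}$ is invariant under exchanging $E$ and $F$, the two
brackets in Eq.~(\ref{eq:cmi}) are equal, and each is $\frac{1}{2}I(A:B|E)$. It
remains to see that such extensions suffice in the definition of $E_{sq}$. Given
any pure extension, enlarge $E$ and $F$ to the same dimension, and let $W$
exchange them. Add a qubit $E'$ to $E$ and a qubit $F'$ to $F$, and take
\begin{equation}
\frac{1}{\sqrt{2}}\big(\ket{01}^{E'F'}\otimes\ket{\psi}
+\ket{10}^{E'F'}\otimes W\ket{\psi}\big).
\end{equation}
This extends $\rho^{AB}$ and is invariant under exchanging $EE'$ with $FF'$. Its
conditional mutual information $I(A:B|EE')$ is the average of $I(A:B|E)$ and
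$I(A:B|F)$ in $\ket{\psi}$, and these two are equal by purity. This proves
Eq.~(\ref{eq:sqformula}).

Equation~(\ref{eq:sq}) follows from Eqs.~(\ref{eq:sqformula}) and (\ref{eq:LW}).
For a pure state both of its sides equal $S(A)$; see Ref.~\cite{CW} and
Ref.~\cite[Proposition 4]{LW}.
\end{proof}

Equation~(\ref{eq:cmi}) gives strong subadditivity an exact remainder. Handing
$A$ to $E$ can only increase the entanglement of $E$ with $B$, the same is true
of handing $A$ to $F$, and the two gains add up to $I(A:B|E)$. In particular,
$I(A:B|E)\ge2E_{\to}^{\infty}(\rho^{AB})$ for every state, and pure entangled
states of $AB$ show that the factor $2$ cannot be increased.

\subsection{A family of two-qubit states}

The two conditions in Theorem~\ref{thm:saturation} differ already for qubits.
Consider
\begin{equation}
\ket{\psi}=\sqrt{p}\,\ket{a_{0}}^{A}\ket{0}^{B}\ket{e_{0}}^{E}
+\sqrt{1-p}\,\ket{a_{1}}^{A}\ket{1}^{B}\ket{e_{1}}^{E},
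\end{equation}
with unit qubit vectors $\ket{a_{i}}$ and $\ket{e_{i}}$. Assume that $p$,
$\alpha=|\langle a_{0}|a_{1}\rangle|$ and $\beta=|\langle e_{0}|e_{1}\rangle|$
all lie strictly between $0$ and $1$. The state $\rho^{AE}$ is a mixture of the
product vectors $\ket{a_{0}e_{0}}$ and $\ket{a_{1}e_{1}}$. The two-qubit state
$\rho^{AB}$ therefore has
\begin{equation}
\ERi(\rho^{AB})=S(B)-S(E)=f(\alpha\beta)-f(\beta),\qquad
f(c)=h\Big(\frac{1+\sqrt{1-4p(1-p)(1-c^{2})}}{2}\Big),
\end{equation}
where $h$ is the binary entropy.

The two product vectors are linearly independent and not orthogonal, so neither
is an eigenvector of $\rho^{AE}$. Hence the largest eigenvalue of $\rho^{AE}$ is
simple, and its eigenvector $\ket{v}$ has a nonzero coefficient on both of them.
Since $\alpha,\beta<1$, the vector $\ket{v}$ is entangled. The largest eigenvalue
of $(\rho^{AE})^{\otimes n}$ is also simple, with the entangled eigenvector
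$\ket{v}^{\otimes n}$. Thus the second condition of
Theorem~\ref{thm:saturation} fails for every number of copies. On the other hand,
we may use the lower bound in Eq.~(\ref{eq:oneshot}) for the pair $AB$ and the
upper bound for the pair $AE$, for which $L=nS(B)\le n$. Together these give
\begin{equation}
0<\ER\big((\rho^{AB})^{\otimes n}\big)-n\ERi(\rho^{AB})\le\log(n+1)+\log(2e)
\qquad\text{for all }n\ge1.
\end{equation}
Nonadditivity of $\ER$ was first found in higher dimensions~\cite{VW}, and
nonadditivity of the related Rains bound is known for two qubits~\cite{WD}. For
the two-qubit states above, the regularized value is explicit and no finite block
length attains it.

\section{Conclusion}
\label{sec:conclusion}

We have shown that discarding one party of a finite-dimensional pure state lowers
its regularized relative entropy of entanglement by exactly the entropy of that
party. For three parties this proves the relations of Linden, Popescu, Schumacher
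and Westmoreland for all pure states, and it gives an entanglement version of the
trade-off between discord and classical correlation. On a single copy the
identity holds up to a logarithmic term, which is optimal up to an additive
constant. We have also characterized saturation of the coherent-information
bound, expressed the conditional mutual information through entanglement, and
obtained the optimal constant in the Li-Winter bound. The identity does not give
a single-letter formula for $\ERi$ in general. It does show that any evaluation
or bound for one pair of a tripartite pure state transfers to the other two.

\end{document}
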